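# Admissibility of affine equivariant estimators of powers of ordered exponential scale parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two shifted exponential populations with unknown locations and scales $\sigma_1\le\sigma_2$. We ask when an affine equivariant estimator of $\sigma_i^k$, $k>0$, which necessarily ignores both sample minima, is admissible among all estimators. For $\sigma_1^k$ this never happens. For $\sigma_2^k$ it does. Let $S_1,S_2$ be the usual scale statistics, let $W=S_1/S_2$, and suppose that $\xi$ has a limit at zero. We prove that $\xi(W)S_2^k$ is admissible if and only if it is generalized Bayes for a proper prior $\pi$ on $\sigma_1/\sigma_2$ satisfying
$$\int_0^1\frac{dw}{\sqrt{w\,P_\pi(W\le w)}}=\infty .$$
The test is the same for every $k$ and for the quadratic, entropy and symmetric losses. In particular, the pooled estimator is admissible for the larger scale. We also show that admissibility for $\sigma_2^k$ is never lost when the minimum of the first sample becomes available.

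## 1. Introduction

In life testing it is often known that one population is more dispersed than another, and this knowledge improves the estimation of both scales. Unknown locations provide a second source of improvement. Stein [17] used the sample mean to improve the usual estimator of a normal variance, and Brown [6] extended the result to other families and losses. Arnold [1], Zidek [19] and Brewster [4] treated the exponential distribution, where the sample minimum replaces the mean. Improved estimators of ordered scales are given in [10, 14, 16, 18]. Recently Mondal [13] obtained Stein-type, Brewster–Zidek-type and double shrinkage estimators of positive powers of two ordered exponential scales.

These are dominance results. The closest admissibility results known to us concern gamma models without unknown locations. Farrell, Klonecki and Zontek [9] treat linear estimators, and Nematollahi and Meghnatisi [15] treat a class of mixed estimators.

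Two features of [13] suggest a further question. Its generalized Bayes estimators ignore both minima, while the estimators that use a minimum change when the origin of time is moved. Also, both minima enter its estimators of $\sigma_1^k$, but the first minimum never enters those of $\sigma_2^k$. *When can an estimator ignore the minima and still be admissible among all estimators?*

Let independent samples of sizes $p_1,p_2\ge2$ have densities $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$, where $\mu_i\in\mathbb R$ and $\eta=\sigma_1/\sigma_2\le1$. The statistics $X_i=\min_jX_{ij}$ and $S_i=\sum_j(X_{ij}-X_i)$, $i=1,2$, are independent and jointly sufficient. Put
$$n_i=p_i-1,\quad N=n_1+n_2,\quad r_i=1/\sigma_i,\quad Y_i=p_iX_i,\quad \theta_i=p_i\mu_i .$$
Then $V_i=r_iS_i\sim\mathrm{Gamma}(n_i,1)$, and $Y_i$ has density $r_ie^{-r_i(y-\theta_i)}$, $y>\theta_i$.

An estimator $\delta$ of $\sigma_i^k$ is a positive measurable function of these statistics. Its risk is $\mathcal R(\delta)=EL(\delta/\sigma_i^k)$, where
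$$L(1)=0,\qquad tL'(t)=t^a-t^b,\qquad b\le1\le a,\quad b<a. \tag{1.1}$$
Every such loss is strictly convex. When estimating $\sigma_i^k$ we assume $n_i+kb>0$, so that multiples of $S_i^k$ have finite risk.

**Example 1.1.** The pairs $(a,b)=(2,1),(1,0),(1,-1)$ give the quadratic loss $\frac12(t-1)^2$, the entropy loss $t-\ln t-1$ and the symmetric loss $t+1/t-2$.

**Lemma 1.1.** *Let $G_x\sim\mathrm{Gamma}(x,1)$, with $x+kb>0$. The strictly convex function $\alpha\mapsto EL(\alpha G_x^k)$ is minimized at*
$$d(x)=\{\Gamma(x+kb)/\Gamma(x+ka)\}^{1/(a-b)},$$
*and $d$ is strictly decreasing.*

**Proof.** The minimizer solves $\alpha^aEG_x^{ka}=\alpha^bEG_x^{kb}$. Monotonicity follows from the strict log-convexity of $\Gamma$. ∎

Thus the unrestricted best affine equivariant estimator (BAEE) is $d(n_i)S_i^k$. The restricted problem is invariant under $x_{ij}\mapsto\alpha x_{ij}+e_i$ with a common $\alpha>0$. Below, *affine equivariant* refers to this group. Such estimators have the form $\varphi(T)S_1^k=\xi(W)S_2^k$, where $T=S_2/S_1$ and $W=1/T$.

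**Lemma 1.2.** *Let $r>0$, and let $g\ge0$ be integrable and locally absolutely continuous on $[0,\infty)$, with $g'\ge-rg$. Then $g$ is a mixture, with respect to a finite measure on $\theta\ge0$, of the densities $re^{-r(y-\theta)}1(y>\theta)$.*

**Proof.** Use the measure with mass $g(0)/r$ at zero and density $g+g'/r$. ∎

Section 2 shows that no affine equivariant estimator of $\sigma_1^k$ is admissible. Section 3 derives necessary conditions for admissibility for $\sigma_2^k$. Section 4 proves their sufficiency and gives the characterization, Theorem 4.4.

We use the conditional arguments of [5, 6, 17] and the method of Blyth [3]. Integral tests, energy bounds and Markov processes as tools for admissibility come from Brown [7] and Eaton [8]. Mixing over a location to make a statistic uninformative is a device used by Kiefer and Schwartz [11]. Makani [12] gave early examples of admissible estimators that rely on another population's data.

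Throughout, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. In proving inadmissibility we may assume that the risk is finite somewhere, since otherwise the BAEE dominates.

## 2. Improved estimation of $\sigma_1^k$

For the smaller scale it suffices to combine a lower truncation with the upper truncations of [13, Section 2].

**Theorem 2.1.** *Let $j\in\{1,2\}$. Every estimator $\varphi(T)S_1^k$ of $\sigma_1^k$ is dominated by an estimator depending only on $(S_1,S_2,X_j)$.*

**Proof.** Given $T=t$, the variable $V_1$ is gamma with shape $N$ and rate $1+\eta t$. The conditional risk is therefore minimized at $d(N)(1+\eta t)^k>d(N)$. If $\varphi<d(N)$ on a set of positive measure, then $\max\{\varphi(T),d(N)\}S_1^k$ dominates.

Suppose now that $\varphi\ge d(N)$ almost everywhere. Given $T=t$ and $Y_j/S_1=z>0$, the variable $V_1$ is gamma with shape $N+1$ and rate $1+\eta t+zr_j/r_1\le1+t+z$, possibly truncated from below. Such truncation lowers the minimizer $\{EV_1^{kb}/EV_1^{ka}\}^{1/(a-b)}$. Hence the minimizer is at most $d(N+1)(1+t+z)^k$.

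This bound is below $d(N)$ when $t+z$ is small, an event of positive probability. On $\{z>0\}$, replace $\varphi(t)$ by its minimum with the bound. The resulting estimator dominates. ∎

## 3. Improved estimation of $\sigma_2^k$

From now on we estimate $\sigma_2^k$, and write $V=V_2$, $\nu=n_2+kb$ and $q=k(a-b)$. Let $\pi$ be a nonzero measure on $(0,1]$ with $\int\eta^\nu\pi(d\eta)<\infty$. For $x\ge0$ define
$$M_x(s)=\Gamma(n_1+\nu+x)\int\frac{\eta^{\nu+x}\,\pi(d\eta)}{(1+\eta s)^{n_1+\nu+x}}=\int_0^\infty r^xe^{-rs}m(r)\,dr, \tag{3.1}$$
where $m(r)=r^{n_1+\nu-1}\int\eta^{-n_1}e^{-r/\eta}\pi(d\eta)$. Put $M=M_0$ and $R=M/M_q$.

Under the prior $d\mu_1\,d\mu_2\,\pi(d\eta)\,d\sigma_2/\sigma_2$, the formal posterior density of $r_2$ at $(S_1,S_2)=(1,s)$ is proportional to $r^{-kb}e^{-rs}m(r)$. The generalized Bayes estimator is therefore
$$\delta_\pi=R(T)^{1/(a-b)}S_1^k=\xi_\pi(W)S_2^k,\qquad \xi_\pi(1/s)^{a-b}=R(s)/s^q .$$
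The choice $\pi(d\eta)=d\eta/\eta$ gives the Brewster–Zidek-type estimator of [13]. For finite $\pi$ define
$$F(w)=\int\Big(\frac{w}{w+\eta}\Big)^{n_1}\pi(d\eta),\qquad J(\pi)=\int_0^1\frac{dw}{\sqrt{wF(w)}} . \tag{3.2}$$
Since $W=\eta V_1/V$, we have $F(w)\asymp P_\pi(W\le w)$ when $\pi$ is a probability measure.

For fixed $s$, let $E^*$ denote expectation when $r$ has density $e^{-rs}m(r)/M(s)$, and let $U=(1+s)r$. Since $\eta(1+s)\le1+\eta s$, (3.1) gives
$$E^*U^x\le\Gamma(n_1+\nu+x)/\Gamma(n_1+\nu),\qquad x\ge0. \tag{3.3}$$
Taking $x=q$ shows that $\xi_\pi(w)\ge d(N)(1+w)^k$.

**Lemma 3.1.** *If $\xi_\pi$ is bounded near zero, then for $s>0$*
$$R(s)\asymp(1+s)^q,\qquad -(1+s)M'(s)/M(s)\asymp1 .$$
*In particular $\delta_\pi\asymp(S_1+S_2)^k$, and $\delta_\pi$ has bounded risk.*

**Proof.** The function $R=1/E^*r^q$ is increasing, and $R(s)\le Cs^q$ for $s\ge1$. With (3.3) this gives the first relation, that is, $E^*U^q\asymp1$. The second quantity equals $E^*U$, which is bounded above by (3.3). The lower bound follows from Jensen's inequality if $q\le1$, and from $(E^*U^q)^2\le E^*U\,E^*U^{2q-1}$ if $q>1$. ∎

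**Lemma 3.2.**

*(i) If $\pi$ is finite, then $\liminf_{w\to0}\xi_\pi(w)\le d(n_2)$.*

*(ii) If $\limsup_{w\to0}\xi_\pi(w)<d(n_2)$, then $\pi$ is finite and $F(1/s)\asymp s^\nu M(s)$ for $s\ge1$.*

**Proof.** Let $K_x$ be the distribution function of $V_1/G_x$, with $G_x$ independent of $V_1$. Put $f_x(w)=\int\eta^{-1}K_x'(w/\eta)\pi(d\eta)$. With $s=1/w$,
$$wf_{\nu+x}(w)=\frac{s^{\nu+x}M_x(s)}{\Gamma(n_1)\Gamma(\nu+x)},\qquad \frac{f_{\nu+q}(w)}{f_\nu(w)}=\Big(\frac{d(n_2)}{\xi_\pi(w)}\Big)^{a-b}.$$
We have $0\le K_{\nu+q}(u)-K_\nu(u)\le C\min(u^{n_1},u^{-\nu})\le CuK_\nu'(u)$. Hence $\Delta(w)=\int(K_{\nu+q}-K_\nu)(w/\eta)\pi(d\eta)$ satisfies
$$0\le\Delta(w)\le Cwf_\nu(w),\qquad \Delta'=f_{\nu+q}-f_\nu .$$
If $\pi$ is finite, then $\Delta(0+)=0$. So $\Delta'$ cannot be negative throughout a neighbourhood of zero, which proves (i).

In case (ii), $\Delta'\ge cf_\nu$ near zero. For small $w$ this gives
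$$\int K_\nu(w/\eta)\pi(d\eta)=\int_0^wf_\nu(u)\,du\le C\Delta(w)\le Cs^\nu M(s).$$
Since $K_\nu(u)\asymp\{u/(1+u)\}^{n_1}$, the measure $\pi$ is finite and $F(1/s)\le Cs^\nu M(s)$. Continuity extends this to all $s\ge1$. The reverse bound is immediate from (3.1). ∎

The next result applies the argument of [6] in the manner of the double shrinkage estimator of [13].

**Theorem 3.3.** *If $\liminf_{w\to0}\xi(w)>d(n_2+1)$, then $\xi(W)S_2^k$ is inadmissible.*

**Proof.** Choose $c_0>c_1>d(n_2+1)$ and $w_0>0$ with $\xi\ge c_0$ on $(0,w_0)$. By Lemma 1.1, $E\{V^{k+1}L'(c_1V^k)\}>0$. Hence, for small $z_0>0$, the function
$$\psi(v)=v^kL'(c_1v^k)(1-e^{-z_0v})$$
satisfies $E\psi(V)>0$.

Subtract $(c_0-c_1)S_2^k$ from the estimator on the event $\{W<w_0,\ 0<Y_2<z_0S_2\}$. By convexity, the loss on this event falls by at least $(c_0-c_1)V^kL'(c_1V^k)$. Given $V=v$, the event has probability
$$P(\eta V_1<w_0v)\,e^{r_2\theta_2}\big(e^{-r_2\theta_2^+}-e^{-z_0v}\big)^+=(1-e^{-z_0v})\,\omega(v),$$
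where $\omega$ is nonnegative, nondecreasing and not identically zero. The function $\psi$ changes sign once, from negative to positive, at some $v_0$. Therefore
$$E\psi(V)\omega(V)=\omega(v_0)E\psi(V)+E\psi(V)\{\omega(V)-\omega(v_0)\}>0,$$
and the modified estimator dominates. ∎

**Theorem 3.4.** *If $\xi$ is bounded near zero and $\xi(W)S_2^k$ is admissible, then $\xi=\xi_\pi$ almost everywhere for some $\pi$.*

**Proof.** Let $\Xi_j=\{w\in[1/j,j]:1/j\le\xi(w)\le j\}$. For $0\le\eta\le1$ put
$$\Psi(w,\eta)=\frac{\xi(w)^bw^{n_1-1}}{(\eta+w)^{n_1+\nu}}\Big\{\Big(\frac{\xi(w)}{d(N)}\Big)^{a-b}\Big(\frac\eta{\eta+w}\Big)^q-1\Big\}.$$
Let $h$ be bounded and supported on $\Xi_j$. By Taylor's formula and integration over $V$, replacing $\xi$ by $\xi e^{-\tau h}$ lowers the risk by a fixed positive multiple of
$$\eta^\nu\Big\{\tau\int h(w)\Psi(w,\eta)\,dw+O(\tau^2)\Big\},$$
with remainder uniform in $\eta$.

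The map $\eta\mapsto\Psi(\cdot,\eta)$ is continuous from $[0,1]$ to $L^1(\Xi_j)$, so its probability mixtures form a compact convex set. If this set omitted zero, separation would give a bounded $h$ with $\int h\Psi(\cdot,\eta)\ge1$ for every $\eta$. This contradicts admissibility.

Thus the probability measures $Q$ on $[0,1]$ with $\int\Psi(\cdot,\eta)Q(d\eta)=0$ in $L^1(\Xi_j)$ form a nonempty weakly compact set. These sets decrease with $j$, so they have a common element $Q$. For almost every $w$,
$$\int\Big(\frac w{\eta+w}\Big)^{n_1+\nu}dQ=\Big(\frac{\xi(w)}{d(N)}\Big)^{a-b}\int\Big(\frac w{\eta+w}\Big)^{n_1+\nu}\Big(\frac\eta{\eta+w}\Big)^qdQ .$$
As $w\to0$, the left side tends to $Q\{0\}$ and the right side tends to zero. Hence $Q\{0\}=0$, and $\pi(d\eta)=\eta^{-\nu}Q(d\eta)$ is the required measure. ∎

### 3.1. Improvement when the integral converges

Theorem 3.3 does not decide the case $\xi(0+)=d(n_2+1)$. There we let both the amount of shrinkage and the relative width of the window for $Y_2$ depend on $W$. The following lemma supplies the shape of the correction.

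**Lemma 3.5.** *Suppose that $\xi_\pi$ is bounded near zero. Put $H=1$ on $[\frac12,1)$, and define $H$ on $[1,\infty)$ by*
$$R(s)H(s)=\frac1{\Gamma(q)}\int_{1/2}^s(s-u)^{q-1}H(u)\,du. \tag{3.4}$$
*Then $sH(s)M(s)\asymp1$ for $s\ge1$.*

**Proof.** Equation (3.4) is a linear Volterra equation whose kernel is positive and at most weakly singular. Its Neumann series gives a positive continuous solution on $[1,\infty)$.

Write $u=e^x$, $s=e^t$ and $x_0=-\ln2$, and put
$$\kappa(x,t)=(1-e^{x-t})^{q-1}\frac{s^qM_q(s)}{\Gamma(q)M(u)},\qquad t>x\ge x_0 .$$
By (3.1), $\int_u^\infty(s-u)^{q-1}M_q(s)\,ds=\Gamma(q)M(u)$. So $\kappa(x,\cdot)$ is a probability density. Lemma 3.1 gives
$$c(1-e^{-y})^{q-1}e^{-Cy}\le\kappa(x,x+y)\le C(1-e^{-y})^{q-1}e^{-cy}. \tag{3.5}$$
Let $\psi(t)=sH(s)M(s)$, extended by zero below $x_0$. Then (3.4) reads
$$\psi(t)=\int_{x_0}^t\psi(x)\kappa(x,t)\,dx,\qquad t\ge0. \tag{3.6}$$
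Put $\bar\kappa(x,t)=\int_t^\infty\kappa(x,t')\,dt'$. Integrating (3.6) over $[0,t]$ gives
$$\int_{x_0}^t\psi(x)\bar\kappa(x,t)\,dx=\int_{x_0}^0\psi(x)\bar\kappa(x,0)\,dx=:c_*>0. \tag{3.7}$$

Since $\bar\kappa(x,t)\ge c$ for $t-x\le1$, the integrals of $\psi$ over unit intervals are uniformly bounded. Choose $\epsilon$ so that the upper bound in (3.5) has integral at most $\frac12$ over $(0,\epsilon)$. Splitting (3.6) at $t-\epsilon$ gives $\psi(t)\le\frac12\sup_{x\le t}\psi(x)+C$. Hence $\psi$ is bounded.

Finally, $\bar\kappa(x,t)\le Ce^{-c(t-x)}$. By (3.7) and boundedness, there are fixed $0<\epsilon'<A$ with $\int_{t-A}^{t-\epsilon'}\psi\ge c_*/2$ for all $t\ge0$. The lower bound in (3.5), used in (3.6), gives $\psi(t)\ge c$. ∎

**Theorem 3.6.** *If $\limsup_{w\to0}\xi_\pi(w)<d(n_2)$ and $J(\pi)<\infty$, then some estimator depending on $(S_1,S_2,X_2)$ has strictly smaller risk than $\delta_\pi$ at every parameter point.*

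**Proof.** *Construction.* For $s\ge1$ define
$$\ell(s)=sF(1/s),\qquad \Phi(s)=\int_s^\infty\frac{du}{u\sqrt{\ell(u)}},\qquad \zeta=\frac1{\Phi\sqrt\ell},\qquad \chi=\Phi^{-2}.$$
Here $\Phi(1)=J(\pi)<\infty$. Since $F(1/s)$ decreases, $\Phi\ge2\ell^{-1/2}$, so $\zeta\le\frac12$. For the same reason $s\zeta(s)$ increases to infinity. We also have
$$\chi=\ell\zeta^2,\qquad s\chi'(s)=2\zeta(s)\chi(s).$$
Each of the functions $f=\ell,\Phi,\zeta,\chi,M$ has bounded $sf'(s)/f(s)$.

Let $D=R^{1/(a-b)}$, so that $D(s)\asymp s^k$. For small $\tau>0$ put
$$y_0(s)=\tau s\zeta(s),\qquad h(s)=\frac{\tau H(s)\chi(s)}{s^{n_2}D(s)^b\zeta(s)} .$$
Lemmas 3.2(ii) and 3.5 give $h\asymp\tau\chi/(\ell\zeta)=\tau\zeta$, and we may assume $h\le1$. Define
$$\delta^*=\begin{cases}e^{-h(T)}\delta_\pi,&T\ge1,\ \ 0<Y_2/S_1<y_0(T),\\ \delta_\pi,&\text{otherwise.}\end{cases}$$

*Reduction.* We compare risks conditionally on $S_1$. The pair $(S_2,Y_2)/S_1$ then follows the second population's model with rate $r=r_2S_1$ and threshold $\theta=\theta_2/S_1$. At $T=s$, the loss of $\delta_\pi$ is $L(Z)$, where $Z=D(s)r^k$.

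The window has probability $e^{r\theta}(e^{-r\theta^+}-e^{-ry_0(s)})^+$. This is $1-e^{-ry_0(s)}$ times a nonzero, nonnegative, nondecreasing function of $s$. Such a function is a mixture of indicators of half-lines. It therefore suffices to prove that, for all $r>0$ and $u\ge1$,
$$\mathcal G=\int_u^\infty\{L(Z)-L(Ze^{-h})\}(1-e^{-ry_0})s^{n_2-1}e^{-rs}\,ds>0 .$$
All constants below are independent of $r$, $u$ and $\tau$.

Since $Z\asymp(rs)^k$, there is a constant $\Lambda$ such that $Ze^{-h}>1$ whenever $rs\ge\Lambda$. If $ru\ge\Lambda$, the integrand is positive. We may thus assume $ru<\Lambda$.

*Expansion.* By (1.1),
$$L(Z)-L(Ze^{-h})=hZ^b\big\{Rr^q-1+O\big(h(1+rs)^q\big)\big\}.$$
The ratio $(1-e^{-ry_0})/(ry_0)$ lies in $[0,1]$ and differs from $1$ by at most $\tau\zeta rs$. Also $s^{n_2-1}D^bhy_0=\tau^2H\chi$. With $\omega=H\chi\zeta$, we obtain
$$\frac{\mathcal G}{\tau^2r^{kb+1}}\ge\int_u^\infty H\chi\,(Rr^q-1)e^{-rs}ds-C\tau\int_u^\infty\omega(s)(1+rs)^{q+1}e^{-rs}ds. \tag{3.8}$$

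*The first integral.* Restrict the integral in (3.4) to $[u,s]$ and apply Fubini's theorem. This bounds the first integral in (3.8) below by
$$\int_u^\infty H(s)\{E\chi(s+G_q/r)-\chi(s)\}e^{-rs}ds .$$
The expression in braces is nonnegative. When $rs\le2\Lambda$, it is at least
$$P(G_q\ge2\Lambda)\{\chi(2s)-\chi(s)\}\ge c\,\zeta(s)\chi(s).$$
The first integral is therefore at least $cI_0$, where $I_0=\int_u^{2\Lambda/r}\omega(s)e^{-rs}ds>0$.

*The second integral.* Its part over $[u,2\Lambda/r]$ is at most $CI_0$. By Lemma 3.5 and the bounds on logarithmic derivatives, $\omega(s)\le C(s/s_*)^C\omega(s_*)$ for $s\ge s_*\ge1$. The remaining part is thus at most $C\omega(s_*)/r$ for every $s_*\in[\Lambda/r,2\Lambda/r]$. Averaging over $s_*$ bounds it by $CI_0$.

The right side of (3.8) is consequently at least $(c-C\tau)I_0$, which is positive for small $\tau$. ∎

## 4. Admissible estimation of $\sigma_2^k$

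We first show that $X_1$ can be set aside. No equivariance is assumed here.

**Theorem 4.1.** *Suppose that $\delta(S_1,S_2,Y_2)$ has finite risk and is admissible among estimators of $\sigma_2^k$ that do not depend on $X_1$. Then it is admissible among all estimators.*

**Proof.** Let $\mathcal R(\delta')\le\mathcal R(\delta)$ everywhere, and write $\delta'_y$ for $\delta'$ evaluated at $Y_1=y$. Fix $r_1\ge r_2$, $\theta_2$ and $y_*\in\mathbb R$.

The rates $(r_1+1,r_2)$ also satisfy the order restriction. At these rates, Lemma 1.2 lets us mix over $\theta_1$ so that $Y_1-y_*$ is standard exponential. Raising $r_1$ by one multiplies the density of $S_1$ by a constant times $e^{-S_1}$. Hence, at the original rates $(r_1,r_2)$,
$$E\Big[e^{-S_1}\int_0^\infty L(\delta'_{y_*+y}r_2^k)e^{-y}dy\Big]\le E\big[e^{-S_1}L(\delta r_2^k)\big].$$
By Jensen's inequality, the estimator
$$\delta''=(1-e^{-S_1})\delta+e^{-S_1}\int_0^\infty\delta'_{y_*+y}\,e^{-y}dy$$
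has risk nowhere larger than that of $\delta$. It does not depend on $X_1$, so the two risks are equal. Strict convexity then gives $\delta'=\delta$ almost everywhere on $\{Y_1>y_*,\,Y_2>\theta_2\}$. Both $y_*$ and $\theta_2$ are arbitrary. ∎

Let $\Pi$ be the measure on the rates given by
$$(r_1,r_2)=(1+r/\eta,\ r),\qquad \Pi(d\eta,dr)=\Big(\frac r{r+\eta}\Big)^{n_1}\pi(d\eta)\frac{dr}r .$$

**Lemma 4.2.** *Let $\pi$ be a probability measure with $\xi_\pi$ bounded near zero. There are $\epsilon_0,C>0$ with the following property. Suppose that $g\ge0$ is bounded, $\int g(r)\,dr/r<\infty$, $\sqrt g$ is locally absolutely continuous, and $r^{\epsilon_0}g(r)$ is nondecreasing. Then every estimator $\delta(S_1,S_2)$ satisfies*
$$\int\{\mathcal R(\delta_\pi)-\mathcal R(\delta)\}\,g(r)\,d\Pi\le C\int_0^\infty rF(r)\{(\sqrt g)'(r)\}^2dr. \tag{4.1}$$

**Proof.** Assume $g\not\equiv0$. Let $\eta\sim\pi$ be independent of $(V_1,V)$, and put $W=\eta V_1/V$ and $Z=\xi_\pi(W)V^k$.

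The density of $S_1$ at rate $1+r/\eta$, multiplied by $\{r/(r+\eta)\}^{n_1}$, equals $e^{-S_1}$ times its density at rate $r/\eta$. After the substitution $t=V/r$, the left side of (4.1) becomes
$$\int_0^\infty E\big[e^{-Wt}g(V/t)\{L(Z)-L(\lambda Z)\}\big]\frac{dt}t, \tag{4.2}$$
where $\lambda=\delta/\delta_\pi$ is a function of $(W,t)$. Fix $t$ and $W=1/s$, and put
$$A=E[g(V/t)Z^a\mid W],\qquad B=E[g(V/t)Z^b\mid W].$$
The definition of $\xi_\pi$ gives $E[Z^a\mid W]=E[Z^b\mid W]$. The conditional law of $V$, reweighted by $V^{kb}$, is the law of $rs$ under $E^*$.

We first bound $B/A$. By Lemma 3.1,
$$E^*e^{-xU}=M(s+x(1+s))/M(s)\le(1+x)^{-c}.$$
Integration against $x^{\epsilon_0-1}dx$ gives $E^*U^{-\epsilon_0}\le C$ for a fixed $\epsilon_0<\min(c,q)$. Also $E^*U^{q-\epsilon_0}\ge(E^*U^q)^2/E^*U^{q+\epsilon_0}\ge c$. The nondecreasing functions $gU^{\epsilon_0}$ and $U^q$ have nonnegative covariance under the law reweighted by $U^{-\epsilon_0}$. Hence
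$$\frac BA=\frac{E^*g\;E^*U^q}{E^*(gU^q)}\le\frac{E^*U^{-\epsilon_0}\,E^*U^q}{E^*U^{q-\epsilon_0}}\le C .$$

Next,
$$E[g(V/t)\{L(Z)-L(\lambda Z)\}\mid W]=\int_\lambda^1(Ax^a-Bx^b)\frac{dx}x .$$
The maximum over $\lambda$ occurs at $\lambda^{a-b}=B/A$. Divided by $A$, it is a smooth function of $B/A$ that vanishes to second order at $1$ and is at most $1/a$ on $(0,1]$. Since $B/A\le C$, the maximum is at most $C(\sqrt A-\sqrt B)^2$.

Compare each of $\sqrt A$ and $\sqrt B$ with $\{g(1/t)E[Z^a\mid W]\}^{1/2}$. Minkowski's inequality gives
$$(\sqrt A-\sqrt B)^2\le2E\Big[(Z^a+Z^b)\big\{\sqrt{g(V/t)}-\sqrt{g(1/t)}\big\}^2\,\Big|\,W\Big].$$
By the Cauchy–Schwarz inequality, the squared difference on the right is at most $|\ln V|\int u\{(\sqrt g)'(u)\}^2du$, with $u$ between $1/t$ and $V/t$. For fixed $u$, the corresponding values of $t$ have $dt/t$-measure $|\ln V|$ and satisfy $Wt\ge\eta V_1/\{(1+V)u\}$. Thus (4.2) is at most
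$$C\int_0^\infty u\{(\sqrt g)'(u)\}^2\,E\Big[(Z^a+Z^b)(\ln V)^2\exp\Big\{-\frac{\eta V_1}{(1+V)u}\Big\}\Big]du .$$

Lemma 3.1 gives $Z^a+Z^b\le C(1+V_1)^{ka}\{(1+V)^{ka}+V^{kb}\}$. Moreover, $E(1+V_1)^{ka}e^{-xV_1}\le C(1+x)^{-n_1}$. At $x=\eta/\{(1+V)u\}$, this is at most $C(1+V)^{n_1}\{u/(u+\eta)\}^{n_1}$. The remaining expectation over $V$ is finite because $\nu>0$. The expectation in the last display is therefore at most $CF(u)$. ∎

**Theorem 4.3.** *Let $\pi$ be a probability measure with $\xi_\pi$ bounded near zero. If $J(\pi)=\infty$, then $\delta_\pi$ is admissible among all estimators.*

**Proof.** For $0<\rho<1$ put $I=\int_\rho^1\{uF(u)\}^{-1/2}du$. For $\rho<r\le1$ define
$$\phi(r)=\frac1I\int_\rho^r\frac{du}{\sqrt{uF(u)}},\qquad \bar y(r)=\int_r^1\frac{3\phi'(u)}{u\phi(u)}\,du,$$
and set $\phi=0$ on $(0,\rho]$. The function $\bar y$ decreases from $\infty$ to $0$. Let $\bar r:[0,\infty)\to(\rho,1]$ be its inverse. Then
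$$\frac d{dy}\ln\phi(\bar r(y))^3=-\bar r(y),\qquad\text{so that}\qquad\phi(\bar r(y))^3\le e^{-\rho y}.$$
Take $\rho$ so small that $\epsilon=\rho^2\le\epsilon_0$, and define
$$g(r,y)=\phi(\min\{r,\bar r(y)\})^3\min(1,r^{-\epsilon}),\qquad y\ge0 .$$

We have $\partial_yg\ge-rg$. Fix $y_*\in\mathbb R$. By Lemma 1.2 we can mix over $\theta_2$, for each $r$, so that $Y_2-y_*$ has the unnormalized density $g(r,\cdot)$. Together with $\Pi$, this gives a finite prior.

For each $y$, the function $g(\cdot,y)$ satisfies the conditions of Lemma 4.2. Consider
$$\mathcal E=\int_0^\infty\!\!\int_0^\infty rF(r)(\partial_r\sqrt g)^2\,dr\,dy .$$
Since $F\le1$, the region $r>1$ contributes at most $\epsilon/(4\rho)=\rho/4$. On $(\rho,1)$ we have $rF\phi'^2=I^{-2}$. As $\phi$ is increasing, this region contributes
$$\frac9{4I^2}\int_\rho^1\phi(r)\bar y(r)\,dr\le\frac{27}{4I^2}\int_\rho^1\!\int_r^1\frac{\phi'(u)}u\,du\,dr\le\frac{27}{4I^2}.$$
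Because $J(\pi)=\infty$, we have $I\to\infty$ and $\mathcal E\to0$ as $\rho\to0$. Also $g(r,0)\to1$ for every $r>0$, and $g(r,y)\ge g(r,0)e^{-ry}$.

Now suppose that $\delta'(S_1,S_2,Y_2)$ has risk nowhere larger than that of $\delta_\pi$. Put $\bar\delta=(\delta_\pi+\delta')/2$ and
$$\mathcal D=\tfrac12L(\delta_\pi r_2^k)+\tfrac12L(\delta'r_2^k)-L(\bar\delta r_2^k)\ge0 .$$
Then $E\mathcal D\le\mathcal R(\delta_\pi)-\mathcal R(\bar\delta)$. Integrate this over the prior, and apply Lemma 4.2 to $\bar\delta$ at each fixed value of $Y_2$. We get
$$\int_0^\infty\!\!\int E[\mathcal D\mid Y_2=y_*+y]\,g(r,y)\,d\Pi\,dy\le C\mathcal E\longrightarrow0 .$$
Fatou's lemma and strict convexity give $\delta'=\delta_\pi$ almost everywhere on $\{Y_2>y_*\}$. Since $y_*$ is arbitrary, $\delta_\pi$ is admissible among estimators that do not depend on $X_1$. Theorem 4.1 completes the proof. ∎

We can now give the characterization. Its hypothesis holds, in particular, for every monotone $\xi$.

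**Theorem 4.4.** *Let $k>0$, let the loss satisfy (1.1), and suppose that $\xi(0+)$ exists in $[0,\infty]$. Then $\xi(W)S_2^k$ is admissible among all estimators of $\sigma_2^k$ if and only if $\xi=\xi_\pi$ almost everywhere for a probability measure $\pi$ on $(0,1]$ with $J(\pi)=\infty$.*

**Proof.** If $\xi=\xi_\pi$ almost everywhere, the continuous function $\xi_\pi$ has the same limit at zero as $\xi$.

Suppose that the condition holds. The limit is finite by Lemma 3.2(i), so Theorem 4.3 applies.

Conversely, suppose that the estimator is admissible. Theorem 3.3 gives $\xi(0+)\le d(n_2+1)<d(n_2)$. Theorem 3.4 gives $\xi=\xi_\pi$ almost everywhere. By Lemma 3.2(ii), $\pi$ is finite and can be normalized. Theorem 3.6 then gives $J(\pi)=\infty$. ∎

**Corollary 4.5.** *The estimator $\alpha(S_1+S_2)^k$ is admissible for $\sigma_2^k$ if and only if $d(N)\le\alpha\le d(n_2+1)$. In particular, the pooled estimator $d(N)(S_1+S_2)^k$ is admissible.*

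**Proof.** Necessity follows from Theorems 3.3 and 3.4 and the bound $\xi_\pi(w)\ge d(N)(1+w)^k$. The point mass at $\eta=1$ gives $\alpha=d(N)$, and it has $F(w)\le w$, so $J(\pi)=\infty$.

For $1\le\beta<n_1$, let $\pi$ be the $\mathrm{Beta}(\beta,n_1-\beta)$ law. Evaluating (3.1) gives
$$M_x(s)=\frac{\Gamma(n_1)}{\Gamma(\beta)}\,\Gamma(\nu+\beta+x)(1+s)^{-\nu-\beta-x}.$$
Hence $\delta_\pi=d(n_2+\beta)(S_1+S_2)^k$. Lemma 3.2(ii) gives $F(w)\asymp w^\beta$ on $(0,1]$, so again $J(\pi)=\infty$. ∎

**Corollary 4.6.** *No estimator $\xi(W)S_2^k$ for which $\xi(0+)$ exists is both admissible and at least as good as the BAEE.*

**Proof.** Admissibility gives $d(N)\le\xi(0+)\le d(n_2+1)$. By Fatou's lemma, the lower limit of the risk as $\eta\to0$ is at least $EL(\xi(0+)V^k)$. This exceeds the constant risk of the BAEE. ∎

**Example 4.1.** The admissible range in Corollary 4.5 is as follows.

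(i) For the quadratic loss,
$$\frac{\Gamma(p_1+p_2+k-2)}{\Gamma(p_1+p_2+2k-2)}\le\alpha\le\frac{\Gamma(p_2+k)}{\Gamma(p_2+2k)}.$$

(ii) For the entropy loss,
$$\frac{\Gamma(p_1+p_2-2)}{\Gamma(p_1+p_2+k-2)}\le\alpha\le\frac{\Gamma(p_2)}{\Gamma(p_2+k)}.$$

(iii) For the symmetric loss,
$$\sqrt{\frac{\Gamma(p_1+p_2-k-2)}{\Gamma(p_1+p_2+k-2)}}\le\alpha\le\sqrt{\frac{\Gamma(p_2-k)}{\Gamma(p_2+k)}}.$$

In each case the endpoints are the truncation constants $\beta_1$ and $\beta_2$ of [13, Section 3].

**Example 4.2.** Let $p_1\ge3$ and $\pi(d\eta)\propto\eta^{\beta-1}\{\ln(e/\eta)\}^\gamma d\eta$, where $0<\beta<n_1$ and $\gamma\in\mathbb R$. Substituting $\eta=u/s$ in (3.1) and using dominated convergence gives
$$M_x(s)\sim C\,\Gamma(\nu+\beta+x)\,s^{-\nu-\beta-x}(\ln s)^\gamma\qquad(s\to\infty),$$
with $C$ free of $x$. Thus $\xi_\pi(0+)=d(n_2+\beta)$ and $F(w)\asymp w^\beta\{\ln(e/w)\}^\gamma$. By Theorems 3.6 and 4.3, $\delta_\pi$ is admissible exactly when
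$$\beta>1,\qquad\text{or}\qquad\beta=1\ \text{ and }\ \gamma\le2 .$$
In particular, the uniform prior on $\sigma_1/\sigma_2$ gives an admissible estimator.

**Remark 4.1.** The integral test arises entirely from the minima. With $g(r)=\min(r,1/r)^\epsilon$, the right side of (4.1) is $O(\epsilon)$. The final argument of Theorem 4.3 then shows that every $\delta_\pi$, with $\pi$ proper and $\xi_\pi$ bounded near zero, is admissible among functions of $(S_1,S_2)$. This holds even when $J(\pi)<\infty$.

**Remark 4.2.** The pooled estimator is also admissible for the larger of two ordered normal variances with unknown means, provided $p_1\ge3$. Let $S_i$ be the residual sums of squares, and put $n_i=(p_i-1)/2$, $r_i=1/(2\sigma_i^2)$ and $Y_i=\sqrt{p_i}\,\bar X_i$.

For $\rho\le r_i$, the function $e^{-\rho y^2}$ is a mixture of the densities of $Y_i$. This replaces Lemma 1.2 in Theorem 4.1, and Lemma 4.2 is unchanged. In the proof of Theorem 4.3, take
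$$g(r,y)=\phi(r)^2\min(1,r^{-\rho})e^{-\rho y^2},\qquad y\in\mathbb R,$$
where $\phi$ rises linearly from $0$ at $\rho$ to $1$ at $2\rho$ and is constant elsewhere. Since $F(r)\le\min(r,1)$, we get $\mathcal E=O(\sqrt\rho)$, while $g\to1$. Thus $(S_1+S_2)/(p_1+p_2)$ is admissible for $\sigma_2^2$ under squared error.

This conflicts with Theorem 3.4 of [2]. The proof there obtains a lower bound by deleting a nonnegative Poisson index from a denominator, which reverses the inequality.

## 5. Concluding remarks

The minima play different roles for the two scales. Every affine equivariant estimator of $\sigma_1^k$ can be improved once either minimum is available. For $\sigma_2^k$, the first minimum never destroys admissibility, and the integral $J(\pi)$ decides whether the second does. The admissible estimators found here do not depend on the origin of measurement. By Corollary 4.6, however, those with a limit at zero do not dominate the BAEE.

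Theorem 4.4 does not classify functions $\xi$ without a limit at zero, although Theorems 3.3, 3.4, 3.6 and 4.3 do not assume one. The linex loss lies outside (1.1) and is not covered. We have not quantified the risk reduction in Theorem 3.6.
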